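# The Price of an Unknown Covariance in Logistic Regression: Exact Minimax Risk at Every Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing logistic regression with the sample covariance matrix, as Li and Liu (2026) do, avoids the need to know the feature covariance. We determine how much better any procedure can do in the worst case. Suppose that the features are centered Gaussian, the signal strength is fixed, $n/p\to\delta\in(0,\infty)$, and the unknown covariance has eigenvalues in $[1/K,1]$. We compute the limiting minimax estimation and classification errors for every $\delta$ and $K$. For $\delta>1$, both increase strictly with $K$ until $K=\delta/(\delta-1)$, where they already equal the errors for a completely unknown covariance. For $\delta\le1$, they approach the errors of trivial guessing as $K$ grows. The lower bound comes from a covariance with one negative spike along the signal, under which the negative log-likelihood is exactly the penalized objective of Li and Liu. Convex M-estimators tuned on a small held-out sample attain the bound.

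## 1. Introduction

When the dimension $p$ is proportional to the sample size $n$, logistic regression estimates carry errors of constant order (Sur & Candès, 2019; Zhao et al., 2022). Comparing procedures therefore requires exact constants. Consider i.i.d. pairs $(X_i,Y_i)$ with $Y_i\in\{-1,1\}$ and
$$
X_i\sim N(0,\Sigma),\qquad \mathbb P(Y_i=1\mid X_i)=F(X_i^\top\beta_*),\qquad F(t)=\frac1{1+e^{-t}}.
$$
Write $\|\beta\|_\Sigma^2=\beta^\top\Sigma\beta$. The signal strength is $\kappa=\|\beta_*\|_\Sigma$.

Li and Liu (2026) base their estimates of $\kappa$, their confidence intervals and their classifier on the generalized ridge estimator
$$
\widehat\beta_\lambda=\arg\min_\beta\ -\frac1n\sum_{i=1}^n\log F(Y_iX_i^\top\beta)+\frac{\lambda}{2n}\sum_{i=1}^n(X_i^\top\beta)^2. \tag{1}
$$
The penalty replaces $\Sigma$ in $\frac\lambda2\|\beta\|_\Sigma^2$ by the sample covariance. This replacement appears to have a cost. The estimator needs $n>p$, and the penalty with the true $\Sigma$ classifies better in every setting of their Table 8.

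It is not clear that this cost is necessary. The estimator (1) is equivariant under all invertible linear maps, so it ignores any bound on the eigenvalues of $\Sigma$, although such bounds are routinely assumed. A procedure that used them might recover part of the loss. We determine exactly how much can be recovered.

### 1.1. Contributions

Our results concern Gaussian features, a fixed $\kappa\in(0,\infty)$, and $n/p\to\delta\in(0,\infty)$. They also allow a fixed fraction of the responses to be missing completely at random.

**First**, we prove a lower bound for all estimators and all classifiers. It uses $\Sigma=I-\theta uu^\top$ and $\beta_*$ proportional to a random unit vector $u$. In this family, (1) is the negative log-likelihood, with $\lambda=\theta/\kappa^2$.

**Second**, we attain the bound uniformly over covariances with eigenvalues in $[1/K,1]$, for $\theta=\min\{1-1/K,\,1/\delta\}$. Thus one altered eigenvalue is asymptotically least favourable. The optimal classifier needs neither $\kappa$ nor $K$.

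**Third**, we identify a sharp threshold. For $\delta>1$, a spectral bound lowers the limiting minimax risk if and only if $K<\delta/(\delta-1)$, whatever the signal strength. With no spectral bound, reaching squared correlation $r$ with the signal takes $(1-r+o(1))p$ more observations than with known covariance.

### 1.2. Related work

**Known covariance.** Barbier et al. (2019) derive the Bayes-optimal errors of generalized linear models with isotropic features, which correspond to our endpoint $K=1$. Hsu and Mazumdar (2024) and Chen and Mazumdar (2026) study minimax rates, rather than exact constants, for Gaussian logistic regression.

**Optimal convex losses.** Building a loss from the score of a smoothed density goes back to Bean et al. (2013) and Advani and Ganguli (2016). Taheri et al. (2020, 2021) and Aubin et al. (2020) develop this idea for binary responses and isotropic features, and our losses have the same form. For $K=\infty$, $\delta>1$ and complete responses, our fixed-point equation is equivalent to the one by which Taheri et al. (2020, Theorem 3.1) bound *unpenalized convex M-estimators*. We show that their value bounds the worst case of *every* estimator exactly when $K\ge\delta/(\delta-1)$, and we find the optimal value for smaller $K$.

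**Unknown covariance.** For linear regression, Dicker (2016) proves asymptotic minimaxity of ridge regression on spheres with known covariance. Dicker (2013) treats unknown covariance within the class of equivariant estimators, and Mourtada (2022) treats unbounded signals. Priors that couple the covariance to the coefficients appear in lower bounds for functionals (Cai & Guo, 2017; Kong & Valiant, 2018). Negative spikes appear in computational lower bounds for regression (Brennan & Bresler, 2020). We know of no earlier formula for the logistic minimax risk as a function of $K$.

**Techniques.** Our prior gives a hidden-direction model of the kind that Reimann and Van den Broeck (1996) analyze with the replica method. We derive its overlap equation rigorously, using the cavity method (Talagrand, 2011) and the standard device of weak Gaussian side information (Barbier et al., 2019; Eldan, 2020). The upper bound uses the convex Gaussian min–max theorem (CGMT) of Thrampoulidis et al. (2015). See Loureiro et al. (2021) for its use with general covariances.

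## 2. Overview of theory and main result

Let each response be recorded with probability $\omega\in(0,1]$, independently of everything else. The model of Li and Liu has $\omega=1$. Put
$$
(k_i,Z_i)=(\kappa,Y_iX_i)\ \text{ if }Y_i\text{ is recorded},\qquad (k_i,Z_i)=(0,X_i)\ \text{ otherwise}.
$$
Given $k_i$, the vector $Z_i$ has density $2F(k_iz^\top\beta_*/\kappa)$ relative to $N(0,\Sigma)$. A recorded $Y_i$ is a fair sign independent of $Z_i$, so the pairs $(k_i,Z_i)$ are sufficient.

For $1\le K<\infty$, define
$$
\mathcal P_K=\{(\Sigma,\beta_*):\ K^{-1}I\preceq\Sigma\preceq I,\ \|\beta_*\|_\Sigma=\kappa\}.
$$
In $\mathcal P_\infty$ we allow every positive definite $\Sigma$. The minimax errors are
$$
\mathcal R_p(K)=\inf_{\widehat\beta}\sup_{\mathcal P_K}\mathbb E\|\widehat\beta-\beta_*\|_\Sigma^2,\qquad
\mathcal C_p(K)=\inf_{\widehat Y}\sup_{\mathcal P_K}\mathbb P\big(\widehat Y(X_{\rm new})\ne Y_{\rm new}\big).
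$$
The infima include randomized procedures and nonlinear classifiers.

The limits are described by a scalar model. Let $k=\kappa$ with probability $\omega$ and $k=0$ otherwise. Given $k$, let $T$ have density $2\phi(t)F(kt)$, where $\phi$ is the standard normal density. Throughout, $G$ is an independent standard normal variable and $\bar r=1-r$. For $0<r<1$, the variable $W=\sqrt r\,T+\sqrt{\bar r}\,G$ has conditional density $2\phi\Psi_{k,r}$, where
$$
\Psi_{k,r}(w)=\mathbb E_G F\big(k(\sqrt r\,w+\sqrt{\bar r}\,G)\big).
$$
Define
$$
j_{k,r}=(\log\Psi_{k,r})',\qquad J(r)=\mathbb E\,j_{k,r}(W)^2,\qquad c(r)=\frac{\bar rJ(r)}r,\qquad \gamma_\kappa=\mathbb E[G\tanh(\kappa G/2)].
$$
The expectation defining $J$ includes $k$.

**Lemma 2.1.** *The function $c$ is continuous, positive and nonincreasing, with $c(0+)=\omega\gamma_\kappa^2<2/\pi$ and $c(1-)=0$. If $0\le\theta<1$ and $\delta\theta\le1$, the equation*
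$$
\delta\,c(r)=\frac{r\,(1-\delta\theta^2\bar r)}{(1-\theta\bar r)^2} \tag{2}
$$
*has a unique root $r_\theta\in(0,1)$. This root is continuous and strictly decreasing in $\theta$. If $\delta\le1$, then $r_\theta\le2(1-\theta)$.*

Let $\operatorname{corr}(\beta)=\beta^\top\Sigma\beta_*/(\kappa\|\beta\|_\Sigma)$, with $\operatorname{corr}(0)=0$. The rule $\operatorname{sign}(x^\top\beta)$, with ties broken at random, has classification error $\mathcal E(\operatorname{corr}(\beta))$, where
$$
\mathcal E(z)=\mathbb P\big(zT+\sqrt{1-z^2}\,G<0\mid k=\kappa\big)
=\frac12-\mathbb E\Big[\tanh\Big(\frac{\kappa G}2\Big)\,\Phi\Big(\frac{zG}{\sqrt{1-z^2}}\Big)\Big]
$$
and $\Phi$ is the normal distribution function. The function $\mathcal E$ is continuous and strictly decreasing on $[-1,1]$.

**Theorem 2.2** (Exact minimax risk). *Fix $\delta,\kappa\in(0,\infty)$, $\omega\in(0,1]$ and $K\in[1,\infty]$. Set*
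$$
\theta=\min\Big\{1-\frac1K,\ \frac1\delta\Big\}. \tag{3}
$$
*Let $r_*=r_\theta$ if $\theta<1$, and $r_*=0$ if $\theta=1$. As $p\to\infty$ with $n/p\to\delta$,*
$$
\mathcal R_p(K)\to\kappa^2(1-r_*),\qquad \mathcal C_p(K)\to\mathcal E(\sqrt{r_*}).
$$

Section 3 gives the lower bound and Section 4 the matching estimator. Section 5 draws consequences for (1). The proofs are in the appendices.

## 3. A least favourable covariance

Let $u$ be uniform on the unit sphere of $\mathbb R^p$, and set
$$
\Sigma=I-\theta uu^\top,\qquad \beta_*=\frac{\kappa u}{\sqrt{1-\theta}}. \tag{4}
$$
This pair lies in $\mathcal P_K$ when $\theta\le1-1/K$. Moreover, $\Sigma^{-1}=I+\theta\beta_*\beta_*^\top/\kappa^2$, and $\det\Sigma$ does not depend on $u$. When $\omega=1$, the likelihood on the sphere $\|\beta\|=\kappa/\sqrt{1-\theta}$ is therefore proportional to
$$
\prod_{i=1}^nF(Y_iX_i^\top\beta)\ \exp\Big\{-\frac{\theta}{2\kappa^2}\sum_{i=1}^n(X_i^\top\beta)^2\Big\}.
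$$
The data-dependent penalty in (1) is thus the negative log-likelihood of the features.

**Theorem 3.1.** *Let $0\le\theta<1$, $\delta\theta\le1$ and $n/p\to\delta$. Under the prior (4), the following hold.*

1. *Every sequence of estimators satisfies $\mathbb P(\operatorname{corr}(\widehat\beta)^2>r_\theta+\varepsilon)\to0$ for each $\varepsilon>0$.*
2. *Every sequence of classifiers satisfies $\liminf\mathbb P(\widehat Y(X_{\rm new})\ne Y_{\rm new})\ge\mathcal E(\sqrt{r_\theta})$.*

*Remark* 3.2. A deeper spike gives the signal direction less variance than the other directions, but it also lets the features reveal that direction. The two effects balance at $\theta=1/\delta$. Indeed, the derivative in $\theta$ of the right side of (2) is
$$
\frac{2r\bar r\,(1-\delta\theta)}{(1-\theta\bar r)^3}. \tag{5}
$$

## 4. An estimator that attains the bound

### 4.1. A family of convex M-estimators

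Let $\Theta$ consist of the tuples $\vartheta=(\kappa',r,\mu,\eta,\nu,\tau)$ with $\kappa',\mu,\eta>0$, $0<r<1$ and $\nu,\tau\ge0$, such that $\tau=0$ whenever $\nu=0$, and
$$
\eta\,(\mu+r/\bar r)\le1. \tag{6}
$$
Put $h_i(w)=j_{\kappa',r}(w)-\mu w$ if $Y_i$ is recorded, and $h_i(w)=-\mu w$ otherwise. Define a loss $\ell_i$ by
$$
\ell_i(0)=0,\qquad \ell_i'\big(w+\eta h_i(w)\big)=-h_i(w). \tag{7}
$$
Appendix C shows that (6) makes $\ell_i$ well defined and strongly convex. For an unrecorded response, $\ell_i(x)$ is a multiple of $x^2$, as in the penalty of (1).

With an independent $\zeta\sim N(0,I_p/n)$, let $\widehat\beta_\vartheta$ be the minimum-norm minimizer of
$$
\frac1n\sum_{i=1}^n\ell_i(Z_i^\top\beta)+\frac\nu2\|\beta\|^2-\tau\zeta^\top\beta. \tag{8}
$$
The random linear term allows us to aim at the same correlation for every $\Sigma$.

**Proposition 4.1.** *Let $n/p\to\delta$ and $(\Sigma,\beta_*)\in\mathcal P_K$. Let $\vartheta_n\in\Theta$ be deterministic and converge to $(\kappa,r,\mu,\eta,\nu,\tau)\in\Theta$. Assume one of the following:*

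- *(A) $\nu>0$ and $K<\infty$;*
- *(B) $\delta>1$ and $\nu_n=\tau_n=0$ for all $n$.*

*Put $J=J(r)$, $a=J+\mu$, $u=\Sigma^{1/2}\beta_*/\kappa$ and $B=\Sigma(\Sigma+\frac\nu aI)^{-1}$. Suppose that*
$$
u^\top Bu\to\frac{ar}J,\qquad \frac{\operatorname{tr}B}n\to a\eta,\qquad
\frac{J^2}r\,u^\top B^2u+(J+\mu^2)\frac{\operatorname{tr}B^2}n+\tau^2\frac{\operatorname{tr}(B^2\Sigma^{-1})}n\to a^2. \tag{9}
$$
*Then $\operatorname{corr}(\widehat\beta_{\vartheta_n})\to\sqrt r$ in probability.*

The next lemma shows that no pair in $\mathcal P_K$ is harder than (4).

**Lemma 4.2.** *Let $1<K<\infty$ and $\theta=1-1/K<1/\delta$. Every sequence of pairs in $\mathcal P_K$ has a subsequence along which (9) holds for some $(\kappa,r_\theta,\mu,\eta,\nu,\tau)\in\Theta$ with $\nu>0$.*

### 4.2. Tuning by data splitting

Fix a sequence in $\Theta$ that is dense in $\Theta$ and contains a dense subset of $\Theta\cap\{\nu=0\}$.

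**Algorithm 1.**

1. Hold out a set $V$ of $n_0=\lceil\sqrt n\rceil$ observations.
2. On the remaining data, compute (8) for the first $\lceil\log n\rceil$ tuples of the sequence.
3. Output the fit $\widehat\beta$ that maximizes
$$
\widehat A(\beta)=\frac{\sum_{i\in V}Z_i^\top\beta}{\big(n_0\sum_{i\in V}(Z_i^\top\beta)^2\big)^{1/2}},\qquad \widehat A(0)=0.
$$

**Theorem 4.3.** *In the setting of Theorem 2.2, suppose that $\theta<1$.*

1. *Algorithm 1 satisfies $\sup_{\mathcal P_K}\mathbb P(\operatorname{corr}(\widehat\beta)<\sqrt{r_*}-\varepsilon)\to0$ for each $\varepsilon>0$.*
2. *If $\theta=1/\delta$, the same holds for the single fit (8) with*
$$
\vartheta=\Big(\kappa,\ r_*,\ c(r_*),\ \frac{r_*}{\delta J(r_*)},\ 0,\ 0\Big).
$$

## 5. On the price of an unknown covariance

**Corollary 5.1.** *In the setting of Theorem 2.2, the following hold.*

1. *If $\delta>1$, both limiting risks increase strictly on $1\le K\le\delta/(\delta-1)$ and are constant on $\delta/(\delta-1)\le K\le\infty$. If $\delta\le1$, they increase strictly for all $K$, and $r_*\le2/K$.*
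2. *For $r\in(0,1)$, the ratio $\delta$ at which $r_*=r$ is $r/c(r)$ when $K=1$, and $r/c(r)+1-r$ when $K=\infty$.*
3. *If $\delta>1$ and $K\ge\delta/(\delta-1)$, then*
$$
(\delta-1)\frac{\omega\gamma_\kappa^2}{1-\omega\gamma_\kappa^2}\ \le\ \frac{r_*}{1-r_*}\ \le\ (\delta-1)\frac{\omega\kappa\gamma_\kappa}2.
$$

Whitening reduces any known covariance to $K=1$, so part 2 gives the number of observations lost by not knowing $\Sigma$. For $\omega=1$, the upper bound in part 3 is the closed-form bound of Taheri et al. (2020, Corollary 3.1). It now applies to the worst case of every estimator.

*Remark* 5.2 (Numerical illustration). Take $\omega=1$, $\delta=4$ and $\kappa=1$. For this case, Li and Liu (2026, Table 12) report a limiting classification error of $0.396$ for (1). Here $\gamma_1\approx0.4132$, and part 3 places $r_*$ between $0.381$ and $0.383$. One-dimensional quadrature gives a minimax classification error of $0.396$ for every $K\ge4/3$, compared with $0.390$ for known covariance. To three decimals, therefore, (1) cannot be improved in the worst case, even if all eigenvalues are known to lie in $[3/4,1]$. No proof uses these rounded values.

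## 6. Discussion

For Gaussian logistic regression, the whole worst-case cost of an unknown covariance comes from one eigenvalue in the direction of the signal. When $\delta>1$, lowering it by the fraction $1/\delta$ removes all the benefit of a spectral bound.

Our results are first-order limits at a fixed signal strength. They concern the coefficients and predictions, not the estimation of $\kappa$ itself. Algorithm 1 is designed to prove attainability, and we make no claim about its small-sample performance. Lemma 4.2 uses the bound $c(r)<2/\pi<2/3$, which comes from the response being binary. We have not determined whether one spike remains least favourable below the threshold for more informative responses.

## References

Advani, M. and Ganguli, S. Statistical mechanics of optimal convex inference in high dimensions. *Physical Review X*, 2016.

Aubin, B., Krzakala, F., Lu, Y. M., and Zdeborová, L. Generalization error in high-dimensional perceptrons: Approaching Bayes error with convex optimization. *NeurIPS*, 2020.

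Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

Bean, D., Bickel, P. J., El Karoui, N., and Yu, B. Optimal M-estimation in high-dimensional regression. *PNAS*, 2013.

Brennan, M. and Bresler, G. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

Cai, T. T. and Guo, Z. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics*, 2017.

Chen, J. and Mazumdar, A. Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260, 2026.

Dicker, L. H. Optimal equivariant prediction for high-dimensional linear models with arbitrary predictor covariance. *Electronic Journal of Statistics*, 2013.

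Dicker, L. H. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, 2016.

Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

Hsu, D. and Mazumdar, A. On the sample complexity of parameter estimation in logistic regression with normal design. *COLT*, 2024.

Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

Li, W. and Liu, J. S. Signal strength estimation in logistic regression using data splitting. *ICML*, PMLR 306, 2026.

Loureiro, B., Gerbelot, C., Cui, H., Goldt, S., Krzakala, F., Mézard, M., and Zdeborová, L. Learning curves of generic features maps for realistic datasets with a teacher-student model. *NeurIPS*, 2021.

Miolane, L. and Montanari, A. The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Annals of Statistics*, 2021.

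Mourtada, J. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 2022.

Payaró, M. and Palomar, D. P. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory*, 2009.

Reimann, P. and Van den Broeck, C. Learning by examples from a nonuniform distribution. *Physical Review E*, 1996.

Sur, P. and Candès, E. J. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 2019.

Taheri, H., Pedarsani, R., and Thrampoulidis, C. Sharp asymptotics and optimal performance for inference in binary models. arXiv:2002.07284, 2020.

Taheri, H., Pedarsani, R., and Thrampoulidis, C. Fundamental limits of ridge-regularized empirical risk minimization in high dimensions. *AISTATS*, 2021.

Talagrand, M. *Mean Field Models for Spin Glasses*, Volume I. Springer, 2011.

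Thrampoulidis, C., Oymak, S., and Hassibi, B. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.

Zhao, Q., Sur, P., and Candès, E. J. The asymptotic distribution of the MLE in high-dimensional logistic models: Arbitrary covariance. *Bernoulli*, 2022.

## A. Proof of Lemma 2.1

### A.1. Properties of the scalar model

Write $j=j_{k,r}$, evaluated at $W$ inside expectations. Each derivative of $F$ is bounded by a constant multiple of $F$. Hence $j$ and its derivatives are bounded, and $0\le j\le\kappa\sqrt r$.

Given $k$, the logarithmic derivative of the density of $W$ is $j(w)-w$. Also $\mathbb EW^2=1$, because $|T|$ has the law of $|G|$. Integration by parts gives
$$
\mathbb E[Wj]=0,\qquad \mathbb Ej'=-J. \tag{10}
$$

Differentiating the Gaussian convolution twice gives $j'(w)=-r/\bar r+(r/\bar r^2)\operatorname{Var}(x)$, where $x$ has density proportional to $F(kx)\exp\{-(x-\sqrt r\,w)^2/(2\bar r)\}$. The negative logarithm of this density has second derivative between $1/\bar r$ and $1/\bar r+\kappa^2/4$. By the Brascamp–Lieb and Cramér–Rao inequalities, the variance lies between the reciprocals of these numbers. Thus
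$$
0\le-j'\le M:=\frac{r\kappa^2}{4+\bar r\kappa^2}<\frac r{\bar r}. \tag{11}
$$

With $r=e^{-2t}$, the function $\Psi_{k,r}$ is the Ornstein–Uhlenbeck evolution of $F(k\,\cdot)$. Along this flow the relative Fisher information satisfies $dJ/dt=-2\mathbb E[j^2+(j')^2]$ (Bakry et al., 2014, Chapter 5). The bounded derivatives of $j$ justify the integrations by parts in this identity. Equivalently,
$$
(J/r)'=\mathbb E(j')^2/r^2. \tag{12}
$$
By (10) and (11), $\mathbb E(j')^2\le rJ/\bar r$. Therefore $c'=-J/r+\bar r\,\mathbb E(j')^2/r^2\le0$.

As $r\to0$, we have $j/\sqrt r\to2k\,\mathbb E_GF'(kG)$ boundedly. Gaussian integration by parts gives $2\kappa\,\mathbb EF'(\kappa G)=\gamma_\kappa<\mathbb E|G|$. Hence $c(0+)=\omega\gamma_\kappa^2<2/\pi$. Finally, $0<c(r)\le\kappa^2\bar r$, so $c(1-)=0$.

### A.2. The fixed-point equation

We use the following increasing change of variable on $[0,1]$:
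$$
q=\frac r{1-\theta\bar r},\qquad r=\frac{(1-\theta)q}{1-\theta q},\qquad \bar r=\frac{1-q}{1-\theta q}. \tag{13}
$$
Put $s=\delta\theta\le1$. The right side of (2) becomes
$$
H(q)=q\Big(s+(1-s)\frac{1-\theta q}{1-\theta}\Big).
$$
This function is concave, with $H(0)=0$, $H(1)=1$ and $H(q)\ge q$.

If $\delta>1$, then $(1-\theta)H'(1)=1-2\theta+\delta\theta^2\ge(1-\theta)^2>0$, so $H$ is strictly increasing. If $\delta\le1$, then $H$ increases strictly until it first reaches $1$, and afterwards $H\ge1>\delta c$. In both cases $H-\delta c$ has exactly one zero, is negative before it, and is positive after it. This proves existence, uniqueness and continuity of $r_\theta$. Strict monotonicity follows from (5).

If $\delta\le1$, the root satisfies $q\le H(q)=\delta c\le2/3$. Then (13) gives $r_\theta\le(1-\theta)q/(1-q)\le2(1-\theta)$. ∎

## B. Proof of Theorem 3.1: the lower bound

Under (4), given $u$ and $k_i$, the vector $Z_i$ has density $\psi_{k_i}(u^\top z)$ relative to $N(0,I)$, where
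$$
\psi_k(x)=\frac2{\sqrt{1-\theta}}\exp\Big\{-\frac{\theta x^2}{2(1-\theta)}\Big\}F\Big(\frac{kx}{\sqrt{1-\theta}}\Big).
$$
The functions $\psi_k,\psi_k',\psi_k''$ are bounded, and $|\psi_k'(x)|\le C(1+|x|)\psi_k(x)$.

### B.1. Gaussian projections of the posterior

**Lemma B.1.** *Let $\langle\cdot\rangle$ denote the average over independent draws $v,v^1,v^2$ from a random probability measure on the unit sphere. Let $m$ and $\mathsf C$ be its mean and covariance, and put $Q=\|m\|^2$. Suppose that $\mathbb E\|\mathsf C\|_F^2\to0$. Then $\mathbb E\langle(v^1\!\cdot v^2-Q)^2\rangle\to0$. Moreover, for an independent $\xi\sim N(0,I)$ and any $f\in L^2(\phi)$,*
$$
\langle f(\xi^\top v)\rangle-\mathbb E_Gf\big(\xi^\top m+\sqrt{1-Q}\,G\big)\to0\quad\text{in }L^2.
$$

*Proof.* Direct expansion gives
$$
\langle(v^1\!\cdot v^2-Q)^2\rangle=\|\mathsf C\|_F^2+2m^\top\mathsf Cm,\qquad \langle(v\cdot m-Q)^2\rangle=m^\top\mathsf Cm\le\|\mathsf C\|_F. \tag{14}
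$$
Let $\Gamma(z)=\mathbb Ef(G_1)f(G_2)$ for standard normals with correlation $z$. The Hermite expansion of $f$ shows that $\Gamma$ is continuous on $[-1,1]$. The second moment of the difference in the lemma is
$$
\mathbb E\big\langle\Gamma(v^1\!\cdot v^2)-2\Gamma(v\cdot m)+\Gamma(Q)\big\rangle,
$$
which tends to zero by (14). ∎

We now reveal the extra observation $O_t=tu+\sqrt t\,g_0$, with $g_0\sim N(0,I)$ independent. This can only help the statistician. Let $\mathsf C_t$ be the posterior covariance given $O_t$ and the first $n-1$ observations.

For any bounded prior, the Gaussian-channel identity
$$
\frac d{dt}\,\mathbb E\operatorname{tr}\mathsf C_t=-\mathbb E\|\mathsf C_t\|_F^2
$$
holds (Payaró & Palomar, 2009; Eldan, 2020). We apply it conditionally on those $n-1$ observations. Since $\operatorname{tr}\mathsf C_0\le1$, some deterministic $t\le\sqrt p$ has $\mathbb E\|\mathsf C_t\|_F^2\le2/\sqrt p$. Fix this $t$.

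Write $\langle\cdot\rangle_-$ for this posterior, $m$ for its mean, and $Q=\|m\|^2$. Write $\langle\cdot\rangle_+$ for the posterior given $O_t$ and all $n$ observations. Its density on the sphere is proportional to $e^{O_t^\top v}\prod_i\psi_{k_i}(v^\top Z_i)$.

### B.2. The overlap equation

Draw $v$ from $\langle\cdot\rangle_+$ and put $R=u^\top v$. Given the data, $u$ and $v$ are independent posterior draws.

As a function of $v$, the overlap $R$ has spherical gradient $u-Rv$ and spherical Laplacian $-(p-1)R$. For a smooth function $\varphi$, integration by parts on the sphere gives
$$
(p-1)\,\mathbb E[\varphi(R)R]=\mathbb E[\varphi'(R)(1-R^2)]+\mathbb E\Big[\varphi(R)\Big(O_t+\sum_{i}\frac{\psi_{k_i}'}{\psi_{k_i}}(v^\top Z_i)\,Z_i\Big)^{\!\top}(u-Rv)\Big].
$$
We have $\mathbb E\|O_t\|\le2p^{3/4}$, and the observations are exchangeable. Writing $\psi=\psi_{k_n}$, we obtain
$$
\mathbb E[\varphi(R)R]=\frac n{p-1}\,\mathbb E\Big[\varphi(R)\frac{\psi'}{\psi}(v^\top Z_n)\,\big(u^\top Z_n-R\,v^\top Z_n\big)\Big]+o(1). \tag{15}
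$$

Given $k_n$ and the other data, $Z_n$ has density $\langle\psi(z^\top v)\rangle_-$ relative to $N(0,I)$. Observing $Z_n$ reweights $\langle\cdot\rangle_-$ by $\psi(Z_n^\top v)$. The last expectation in (15) therefore equals $\mathbb E[N/D]$, where
$$
N=\big\langle\varphi(R_{12})\,\psi(x_1)\psi'(x_2)\,(x_1-R_{12}x_2)\big\rangle_-,\qquad D=\langle\psi(x_1)\rangle_-.
$$
Here $R_{12}=v^1\!\cdot v^2$ and $x_l=\xi^\top v^l$, with $\xi\sim N(0,I)$ independent. The bounds on $\psi$ give
$$
|N|\le C\big\langle\psi(x_1)\psi(x_2)(1+x_1^2+x_2^2)\big\rangle_-\le C'D\,\langle1+x_1^2\rangle_-.
$$
Hence $N/D$ is bounded in $L^2$.

Define $P_q(w)=\mathbb E_G\psi(w+\sqrt{1-q}\,G)$. This function is positive, and it and its first two derivatives in $w$ are jointly continuous on $[0,1]\times\mathbb R$.

By Lemma B.1 we may replace $R_{12}$ by $Q$ in $N$, with error $o_P(1)$. The average then factorizes over the two draws. Put $w=\xi^\top m$ and $P=P_Q(w)$. The same lemma and Gaussian integration by parts give, up to $o_P(1)$,
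$$
\langle\psi\rangle_-=P,\quad \langle\psi'\rangle_-=P',\quad \langle x\psi\rangle_-=wP+(1-Q)P',\quad \langle x\psi'\rangle_-=wP'+(1-Q)P''.
$$
Given $Q$, we have $w\sim N(0,Q)$, so $1/P$ is tight. Consequently,
$$
\frac ND=\varphi(Q)(1-Q)\Big(\frac{P'^2}P+wP'-QP''\Big)+o_P(1).
$$
Given $Q$, the term $wP'-QP''$ has mean zero. Define
$$
\Lambda(q)=\mathbb E\frac{P_q'(\sqrt q\,G)^2}{P_q(\sqrt q\,G)}\le\mathbb E\frac{\psi'(G)^2}{\psi(G)}<\infty,
$$
where the expectations include $k_n$ and the inequality is Cauchy–Schwarz.

Pass to a subsequence along which $Q$ converges in law to some $Q_\infty$. By uniform integrability,
$$
\mathbb E[N/D]\to\mathbb E[\varphi(Q_\infty)(1-Q_\infty)\Lambda(Q_\infty)].
$$
The same argument with numerator $\langle\varphi(R_{12})\psi(x_1)\psi(x_2)\rangle_-$, together with $\mathbb E[P\mid Q]=1$, shows that $R$ also converges in law to $Q_\infty$. Since $\varphi$ in (15) is arbitrary, $Q_\infty$ almost surely solves
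$$
q=\delta(1-q)\Lambda(q). \tag{16}
$$

### B.3. Solving the overlap equation

The value $q=1$ does not solve (16). Nor does $q=0$, because $\Lambda(0)=(1-\theta)\omega\gamma_\kappa^2>0$.

Let $0<q<1$, and define $r$ by (13). Given $k$, the function $\phi\psi_k$ is the density of $\sqrt{1-\theta}\,T$. Hence $\phi(x)P_q(\sqrt q\,x)$ is the density of
$$
\widetilde W=\sqrt{q(1-\theta)}\,T+\sqrt{1-q}\,G=\sqrt{1-\theta q}\;W. \tag{17}
$$
Comparing the logarithmic derivatives of the densities gives
$$
\sqrt q\,\frac{P_q'}{P_q}(\sqrt q\,\widetilde W)=\frac{j(W)-W}{\sqrt{1-\theta q}}+\widetilde W=\frac{j(W)-\theta qW}{\sqrt{1-\theta q}}.
$$
By (10), $q\Lambda(q)=(J(r)+\theta^2q^2)/(1-\theta q)$. Equation (16) thus reads
$$
q^2=\delta\bar r\,\big(J(r)+\theta^2q^2\big),
$$
which is (2). By Lemma 2.1, $Q_\infty$ equals the constant $q_\theta$ that corresponds to $r_\theta$ under (13). This holds along every convergent subsequence, so $R\to q_\theta$ in $L^2$.

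### B.4. Bounds for estimators and classifiers

Let $m_+$ and $\mathsf C_+$ be the mean and covariance of $\langle\cdot\rangle_+$. By (14),
$$
\mathbb E(R-q_\theta)^2\ge\mathbb E(\|m_+\|^2-q_\theta)^2+\mathbb E\|\mathsf C_+\|_F^2,
$$
so both terms on the right tend to zero.

For a nonzero estimate, put $e=\widehat\beta/\|\widehat\beta\|$. The posterior variance of $e^\top u$ is at most $\|\mathsf C_+\|_F$. Hence $|e^\top u|\le\|m_+\|+o_P(1)=\sqrt{q_\theta}+o_P(1)$, and
$$
\operatorname{corr}(\widehat\beta)^2=\frac{(1-\theta)(e^\top u)^2}{1-\theta(e^\top u)^2}\le r_\theta+o_P(1).
$$
This proves part 1.

Given the data, a new pair $(x,y)$ has density $\frac12\langle\psi_\kappa(y\,x^\top v)\rangle_+$ relative to the product of $N(0,I)$ and counting measure. Every classifier therefore has error at least
$$
\tfrac12\,\mathbb E\min_{y=\pm1}\langle\psi_\kappa(y\,\xi^\top v)\rangle_+.
$$
By Lemma B.1, this converges to $\frac12\int\min\{f(x),f(-x)\}\,dx$, where $f$ is the density of (17) at $k=\kappa$ and $q=q_\theta$. Since $\Psi_{\kappa,r}$ is increasing, $f(x)\ge f(-x)$ for $x>0$. The limit is thus $\mathbb P(W<0\mid k=\kappa)=\mathcal E(\sqrt{r_\theta})$, which proves part 2. ∎

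## C. Proof of Proposition 4.1: exact asymptotics of the M-estimator

We use the following form of the CGMT (Thrampoulidis et al., 2015; Miolane & Montanari, 2021).

**Lemma C.1.** *Let $\mathcal S\subset\mathbb R\times\mathbb R^{p-1}$ and $\mathcal U\subset\mathbb R^n$ be compact, and let $\Xi$ be continuous. Let $\mathbf G,\xi,g_1$ have independent standard normal entries. Put*
$$
\mathrm{PO}=\min_{(\alpha,v)\in\mathcal S}\max_{y\in\mathcal U}\ y^\top\mathbf Gv+\Xi(\alpha,v,y),\qquad
\mathrm{AO}=\min_{(\alpha,v)\in\mathcal S}\max_{y\in\mathcal U}\ \|v\|\xi^\top y-\|y\|g_1^\top v+\Xi(\alpha,v,y).
$$
*Then $\mathbb P(\mathrm{PO}\le t)\le2\mathbb P(\mathrm{AO}\le t)$ for every $t$. If both sets are convex and $\Xi$ is convex–concave, then also $\mathbb P(\mathrm{PO}\ge t)\le2\mathbb P(\mathrm{AO}\ge t)$.*

### C.1. Reformulation

For any tuple in $\Theta$, (6) and (11), applied with $\kappa'$, give
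$$
\mu\le-h_i'\le\mu+M,\qquad 0<\eta\,(r/\bar r-M)\le1+\eta h_i'\le1.
$$
So $w\mapsto w+\eta h_i(w)$ is a bijection, and (7) defines a loss with $\ell_i''=-h_i'/(1+\eta h_i')$.

Along $\vartheta_n$, it follows that $\mu_n\le\ell_i''\le C$ and $|\ell_i'(0)|\le C$. The convex conjugates then satisfy $0\le(\ell_i^*)''\le1/\mu_n$ and $0\le\ell_i^*(y)\le C(1+y^2)$.

Write $b=\Sigma^{1/2}\beta=\alpha u+v$ with $v\perp u$, and define
$$
d(b)^2=(\alpha-\sqrt r)^2+(\|v\|-\sqrt{\bar r})^2.
$$
It suffices to show that $d\to0$ in probability at the minimizer.

We have $\Sigma^{-1/2}Z_i=T_iu+\mathbf G_i$. Here the $(k_i,T_i)$ are i.i.d. copies of $(k,T)$, and the $\mathbf G_i$ are independent standard Gaussian vectors in $u^\perp$. Below, $T$ and $W$ also denote vectors in $\mathbb R^n$. On that space we write $(x,y)=x^\top y/n$ and $|y|^2=(y,y)$.

Restrict to $\|b\|\le2$, and express each $\ell_i$ through its conjugate. The whitened design has operator norm at most $C\sqrt n$ with probability tending to one. On this event we may restrict the dual variable to $\mathcal U=\{|y|\le C_1\}$, for a large constant $C_1$. Conditionally on $(k_i,T_i)_{i\le n}$ and $\zeta$, the auxiliary objective is
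$$
\mathcal A(b,y)=(y,\alpha T+\|v\|\xi)-|y|\,g^\top v-\frac1n\sum_i\ell_i^*(y_i)+\frac{\nu_n}2b^\top\Sigma^{-1}b-\tau_n\zeta^\top\Sigma^{-1/2}b,
$$
where $\xi\sim N(0,I_n)$ and $g\sim N(0,I_p/n)$.

All $o_P(1)$ terms below are uniform over $\|b\|\le2$ and $y\in\mathcal U$. Up to such terms, we may replace $(\nu_n,\tau_n)$ by $(\nu,\tau)$ and $g^\top v$ by $g^\top b$.

### C.2. Analyzing the auxiliary optimization

We exhibit an approximate saddle point. Put $\sigma^2=J+\mu^2$ and
$$
W=\sqrt r\,T+\sqrt{\bar r}\,\xi,\qquad y_i^0=-h_i(W_i),\qquad b^0=\frac1aB\Big(\frac J{\sqrt r}u+\sigma g+\tau\Sigma^{-1/2}\zeta\Big).
$$
By (7), $(\ell_i^*)'(y_i^0)=W_i-\eta_ny_i^0$. Also $B/a=(aI+\nu\Sigma^{-1})^{-1}$.

For the limiting function $h(w)=j(w)-\mu w$, (10) gives $\mathbb E[Wh]=-\mu$, $\mathbb Eh^2=\sigma^2$ and $\mathbb E[Gh]=\sqrt{\bar r}\,\mathbb Eh'=-a\sqrt{\bar r}$. Chebyshev's inequality and dominated convergence therefore yield, in probability,
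$$
|y^0|\to\sigma,\qquad (y^0,\xi)\to a\sqrt{\bar r},\qquad (y^0,T)\to a\sqrt r-J/\sqrt r. \tag{18}
$$
The Gaussian linear and quadratic forms arising from $b^0$ have variance $O(1/n)$. Hence (9) gives, in probability,
$$
u^\top b^0\to\sqrt r,\qquad \|b^0\|\to1,\qquad g^\top b^0\to\sigma\eta. \tag{19}
$$
In particular, $d(b^0)\to0$. Write $d=d(b)$ and $e=\|b-b^0\|$. Since $d(\cdot)$ is 1-Lipschitz, $d\le e+o_P(1)$.

Insert (18) into $\mathcal A$, use $2(\sqrt r\,\alpha+\sqrt{\bar r}\,\|v\|)=\|b\|^2+1-d^2$, and complete the square. This gives
$$
\mathcal A(b,y^0)=A_n+\frac a2(e^2-d^2)+\frac\nu2(b-b^0)^\top\Sigma^{-1}(b-b^0)+o_P(1). \tag{20}
$$
Here $A_n$ is the expectation of
$$
\frac a2-\frac1n\sum_i\ell_i^*(y_i^0)-\frac12b^{0\top}(aI+\nu\Sigma^{-1})b^0,
$$
a random variable with variance $O(1/n)$.

**Upper bound at $b^0$.** By (19), up to $o_P(1)$, the part of $\mathcal A(b^0,y)$ that depends on $y$ is
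$$
(y,W)-\sigma\eta|y|-\frac1n\sum_i\ell_i^*(y_i).
$$
This function is concave. Its gradient at $y^0$, for the inner product $(\cdot,\cdot)$, is $(\eta_n-\sigma\eta/|y^0|)y^0$, whose norm tends to zero. Since $\mathcal U$ is bounded,
$$
\max_{y\in\mathcal U}\mathcal A(b^0,y)\le A_n+o_P(1). \tag{21}
$$

**Lower bound.** We claim that, for a constant $c_1>0$,
$$
\max_{y\in\mathcal U}\mathcal A(b,y)\ge A_n+c_1d^2-o_P(1). \tag{22}
$$
In case (A), this follows from (20), because $\Sigma^{-1}\succeq I$.

In case (B), put $\Delta=\alpha T+\|v\|\xi-W$, so that $|\Delta|^2=d^2+o_P(1)$. Take $y=y^0+t\Delta$ with $0<t\le1$. For large $C_1$, this point lies in $\mathcal U$ with probability tending to one. We have
$$
\frac1n\sum_i\big[\ell_i^*(y_i)-\ell_i^*(y_i^0)\big]\le t(\Delta,W-\eta_ny^0)+\frac{t^2|\Delta|^2}{2\mu_n},\qquad
|y|-|y^0|\le\frac{2t(\Delta,y^0)+t^2|\Delta|^2}{2|y^0|}.
$$
Also $\big||y|-|y^0|\big|\le t|\Delta|$. By (19) and $\|g\|^2\to1/\delta$, we have $|g^\top v-\sigma\eta|\le e/\sqrt\delta+o_P(1)$.

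When these bounds are combined, the terms in $(\Delta,W)$ and $(\Delta,y^0)$ cancel. What remains is
$$
\mathcal A(b,y)-\mathcal A(b,y^0)\ge td^2-\frac{\eta+1/\mu}2\,t^2d^2-\frac{t\,de}{\sqrt\delta}-o_P(1).
$$
Add (20) and use $de\le e^2+o_P(1)$:
$$
\mathcal A(b,y)\ge A_n+\Big(\frac a2-\frac t{\sqrt\delta}\Big)(e^2-d^2)+t\Big(1-\frac1{\sqrt\delta}-\frac{\eta+1/\mu}2\,t\Big)d^2-o_P(1).
$$
Since $\delta>1$, a small fixed $t$ makes both coefficients positive. This proves (22).

### C.3. Applying the CGMT

Fix $0<\varepsilon<1$. By Lemma C.1 and (21), the minimum of (8) over $\|b\|\le2$ is at most $A_n+c_1\varepsilon^2/3$ with probability tending to one. By Lemma C.1 and (22), its minimum over $\{\|b\|\le2,\ d(b)\ge\varepsilon\}$ is at least $A_n+2c_1\varepsilon^2/3$ with probability tending to one.

On these events, the minimizer over the ball has $d<\varepsilon$, and hence norm less than $2$. By convexity it is a global minimizer. It is unique, because either $\nu_n>0$ or the design has full column rank. ∎

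## D. Proof of Lemma 4.2: one spike is the worst case

### D.1. Identities at the fixed point

Let $r=r_\theta$, $c=c(r)$, $J=J(r)$ and $s=\delta\theta\in(0,1)$. Define $q$ by (13), and put
$$
B_+=s+(1-s)q,\qquad B_-=\frac{(1-\theta)B_+}{1-\theta B_+},\qquad \varrho=\frac{B_-}{B_+}\in(0,1),\qquad \lambda_0=\frac1{B_+}-1>0.
$$
Since $(1-\theta)I\preceq\Sigma\preceq I$, the eigenvalues of $B=\Sigma(\Sigma+\lambda_0I)^{-1}$ lie in $[B_-,B_+]$.

From (13) and then (2),
$$
1-s\theta\bar r=\frac{1-\theta B_+}{1-\theta q}=\frac r{q\varrho},\qquad \delta c=\frac{q^2}r(1-s\theta\bar r)=\frac q\varrho. \tag{23}
$$
In particular, $\theta q=sc\varrho$. Using $B_+-q=s(1-q)=s\bar r(1-\theta q)$ and $q-r=\theta q\bar r$, we also obtain
$$
B_--r=\frac{(1-\theta)(B_+-q)}{(1-\theta B_+)(1-\theta q)}=s\bar r\varrho,\qquad B_+-r=s\bar r\big(1+(1-s)c\varrho\big). \tag{24}
$$

### D.2. Choosing the parameters

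Pass to a subsequence along which
$$
u^\top Bu\to x,\quad u^\top B^2u\to x_2,\quad \frac{\operatorname{tr}B}p\to t_1,\quad \frac{\operatorname{tr}B^2}p\to t_2,\quad \frac{\operatorname{tr}(B^2\Sigma^{-1})}p\to t_3>0.
$$
Choose
$$
\mu=\frac{J(x-r)}r,\qquad a=J+\mu=\frac{Jx}r,\qquad \eta=\frac{t_1}{\delta a},\qquad \nu=a\lambda_0.
$$
These are positive by (24), and the first two conditions of (9) hold.

To check (6), use $t_1\le B_+$, $x\ge B_-$ and $c<1$:
$$
\eta\Big(\mu+\frac r{\bar r}\Big)=\frac{t_1}\delta\Big(1+\frac{r/c-r}x\Big)\le\frac{B_--r+r/c}{\delta\varrho}=\theta\bar r+\frac rq=1.
$$

Multiply the third condition of (9) by $r^2/J^2$. It can be met by some $\tau\ge0$ provided that
$$
x^2-rx_2-\frac{t_2}\delta\Big(\frac{r\bar r}c+(x-r)^2\Big)\ge0.
$$
We have $t_2\le B_+^2$. Since $(B_+I-B)(B-B_-I)\succeq0$, we also have $x_2\le(B_++B_-)x-B_+B_-$. It therefore suffices to prove that
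$$
S(x):=x^2-r\big[(B_++B_-)x-B_+B_-\big]-\frac{B_+^2}\delta\Big(\frac{r\bar r}c+(x-r)^2\Big)\ge0\quad\text{on }[B_-,B_+].
$$

### D.3. Nonnegativity of $S$

By (23) and (24),
$$
S(B_-)=\bar rB_-^2\Big(1-\frac r{q\varrho}-s\theta\bar r\Big)=0.
$$
This is the equality case given by the spike (4). Hence $S(x)=(x-B_-)L(x)$, where
$$
L(x)=x+B_--r(B_++B_-)-\frac{B_+^2}\delta(x+B_--2r).
$$
The function $L$ is affine, so it is enough to check the two endpoints. By Lemma 2.1 and the definition of $B_+$,
$$
\theta q\le c\varrho\le\tfrac23\varrho,\qquad 1-\theta B_+\ge(1-s)(1-\theta q).
$$

At the left endpoint, use (24) together with $B_+-B_-=\theta B_+(1-s)(1-q)/(1-\theta B_+)$ and $r(1-q)=(1-\theta)q\bar r$. These give
$$
\begin{aligned}
L(B_-)&=2\bar rB_-(1-\theta B_+)-r(B_+-B_-)\\
&=\bar r(1-\theta)B_+\Big(2-\frac{(1-s)\theta q}{1-\theta B_+}\Big)\ \ge\ \bar r(1-\theta)B_+\Big(2-\frac{\theta q}{1-\theta q}\Big)\ \ge\ 0.
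\end{aligned}
$$

At the right endpoint, (24) and $\theta B_+\le1$ give
$$
\begin{aligned}
L(B_+)&=\bar rB_+\big[(1+\varrho)(1-\theta B_+)-\theta B_+(1-s)c\varrho\big]\\
&\ge\bar rB_+(1-s)\big[(1+\varrho)(1-\tfrac23\varrho)-\tfrac23\varrho\big]\\
&=\bar rB_+(1-s)(1-\varrho)(1+\tfrac23\varrho)\ \ge\ 0.
\end{aligned}
$$
This completes the proof. ∎

## E. Proofs of the remaining results

### E.1. Proof of Theorem 4.3

**Part 2.** Let $\theta=1/\delta<1$ and $r=r_*$. Equation (2) becomes
$$
\delta=\frac r{c(r)}+\bar r. \tag{25}
$$
For the stated tuple, $B=I$ and $a=J/r$. Moreover, $\eta(\mu+r/\bar r)=(\bar r+r/c)/\delta=1$, so the tuple lies in $\Theta$. The first two conditions of (9) are immediate. After multiplication by $r^2/J^2$, the third reads $r+(r\bar r/c+\bar r^2)/\delta=1$, which is (25). Proposition 4.1(B) applies along every sequence in $\mathcal P_\infty$, which gives the uniform statement.

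**Part 1.** First let $K>1$, and take any sequence of pairs in $\mathcal P_K$. Lemma 4.2, or part 2 when $\theta=1/\delta$, supplies a subsequence and a tuple satisfying (9) with $r=r_*$. By density, the lists in Algorithm 1 contain deterministic tuples converging to it, with $\nu_n=\tau_n=0$ in the second case. By Proposition 4.1, one of the fits has correlation $\sqrt{r_*}+o_P(1)$.

Condition on the fits. For a nonzero fit $\beta$, the held-out variables $Z_i^\top\beta/\|\beta\|_\Sigma$ are i.i.d. with mean $\omega\gamma_\kappa\operatorname{corr}(\beta)$, and their squares are $\chi_1^2$. Chebyshev's inequality gives
$$
\mathbb P\big(|\widehat A(\beta)-\omega\gamma_\kappa\operatorname{corr}(\beta)|>\varepsilon\big)\le C_\varepsilon/n_0.
$$
A union bound over the $\lceil\log n\rceil$ fits shows that the selected fit has correlation at least $\sqrt{r_*}-o_P(1)$. The original sequence was arbitrary, so the bound is uniform over $\mathcal P_K$.

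For $K=1$, use $\mathcal P_1\subset\mathcal P_{K'}$, let $K'\downarrow1$, and apply the continuity of $r_\theta$. ∎

### E.2. Proof of Theorem 2.2

Suppose first that $\theta<1$. The prior (4) is supported on $\mathcal P_K$, and $\|\widehat\beta-\beta_*\|_\Sigma^2\ge\kappa^2(1-\operatorname{corr}(\widehat\beta)^2)$. Theorem 3.1 therefore gives both lower bounds. Theorem 4.3 gives the upper bound for classification.

For squared error, hold out a second set $V'$ of $n_0$ observations and run Algorithm 1 on the rest. Replace a zero output by a fixed nonzero vector. Then set
$$
\widetilde\beta=\kappa\sqrt{r_*}\ \widehat\beta\,\Big(\frac1{n_0}\sum_{i\in V'}(X_i^\top\widehat\beta)^2\Big)^{-1/2}.
$$
We have
$$
\|\widetilde\beta-\beta_*\|_\Sigma^2=\kappa^2\big(1-2\sqrt{r_*}\operatorname{corr}(\widehat\beta)\,U+r_*U^2\big),
$$
where $U>0$ is independent of $\widehat\beta$ and $n_0/U^2\sim\chi^2_{n_0}$. Both $\mathbb EU$ and $\mathbb EU^2$ tend to one. By Theorem 4.3, the risk is at most $\kappa^2(1-r_*)+o(1)$, uniformly over $\mathcal P_K$.

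If $\theta=1$, then $K=\infty$ and $\delta\le1$. Apply Theorem 3.1 with $\theta'<1$ and let $\theta'\uparrow1$, using $r_{\theta'}\le2(1-\theta')$. The zero estimator and a coin flip attain the resulting bounds. ∎

### E.3. Proof of Corollary 5.1

Part 1 follows from (3), Lemma 2.1 and Theorem 2.2. Part 2 follows from (2) at $\theta=0$ and from (25), noting that $r/c(r)+\bar r>1$.

For part 3, (10), (12) and Jensen's inequality give $(J/r)'\ge(J/r)^2$. Hence $r/J(r)+r$ is nonincreasing. Its limit at $0$ is $1/(\omega\gamma_\kappa^2)$. Its limit at $1$ is $1+1/J(1-)$, where
$$
J(1-)=\omega\kappa^2\,\mathbb E[2F(\kappa G)F(-\kappa G)^2]=\omega\kappa^2\,\mathbb EF'(\kappa G)=\frac{\omega\kappa\gamma_\kappa}2.
$$
Finally, (25) can be written as
$$
\delta-1=\frac{r_*}{1-r_*}\Big(\frac{r_*}{J(r_*)}+r_*-1\Big).
$$
Bounding the last factor by its two limits gives the claim. ∎
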